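# Time-Uniform Privacy of Unprojected Noisy SGD on Sub-quadratic Losses: Applications to Sparse and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy loss of the last iterate of noisy stochastic gradient descent (SGD) is known to stay bounded over time when the iterates are projected onto a bounded set, or when the objective has a globally strongly convex part. We treat convex problems with neither feature. We assume only that the objective grows at least like $\|\theta\|^k$ for some $k\in[1,2]$, which covers every coercive convex objective. We prove a Rényi privacy bound that is uniform in the number of iterations, decays as $1/n^2$ in the sample size, and has a matching lower bound up to one logarithmic factor. Linear growth produces a phase transition. For full batches, with growth rate $b$ and gradient sensitivity $G$, the privacy loss stays bounded at all orders $q\le bn/G+3/4$, and it can grow linearly in time at all orders $q>bn/G+1$. We also show that strong convexity near the minimizer recovers the dimension-free bound known under global strong convexity. We give two applications. 1) Logistic regression: without a penalty there is no time-uniform guarantee, and an $\ell_1$ penalty restores one. 2) Huber regression: we obtain time-uniform bounds with no penalty.

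## 1 Introduction

Noisy SGD is the standard method for learning with differential privacy [1]. Given a dataset $\mathcal S=(z_1,\dots,z_n)$, a loss $\ell$ and an optional convex penalty $r:\mathbb R^d\to\mathbb R$, it iterates
$$
\theta_{t+1}=\psi_{B_t}(\theta_t)+\sigma\xi_t,\qquad \psi_B(\theta)=\operatorname{prox}_{\eta r}\big(\theta-\eta\nabla f_B(\theta)\big),\qquad \theta_0=0. \tag{1}
$$
Here $f_B=\frac1m\sum_{i\in B}\ell(\cdot\,;z_i)$, the $B_t$ are independent uniform subsets of size $m$, and the $\xi_t$ are independent standard Gaussian vectors. When $r=0$, the proximal map is the identity. We write $\sigma^2=2\eta/\beta$, and we let $s=G/n$ denote the sensitivity of the full gradient. Only $\theta_T$ is released.

Composition bounds the Rényi privacy loss by a quantity linear in $T$. Two lines of work show that the loss can instead stay bounded. The first assumes global strong convexity [13, 23]. The second, begun by Altschuler and Talwar [3], projects the iterates onto a set of finite diameter.

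Many common objectives belong to neither class. Huber regression and $\ell_1$-penalized logistic regression are unconstrained, and their objectives grow only linearly. The iterates then have unbounded support, and their long-run tails are heavier than Gaussian. We ask whether the privacy loss still stays bounded, and how large it is. Table 1 compares our answers with earlier bounds.

| Objective | Projection | Rényi loss of order $q$ |
|---|---|---|
| arbitrary (composition) [17] | no | $q\beta s^2\eta T$ |
| globally $\mu$-strongly convex [10, 13, 23] | no | $q\beta s^2/\mu$ |
| convex [3, 10] | diameter $D$ | $q\beta s(D+\eta s)$ |
| convex, growth $b\lVert\theta\rVert^k$, **this work** | no | $\min\{q(\beta sD)^2,\beta sD\}+\beta s(qs/b)^{1/(k-1)}$ |
| convex, locally $\mu$-strongly convex, **this work** | no | $q\beta s^2/\mu$, for $q$ up to order $n$ |

*Table 1: Full-batch bounds, up to constants. In row four, $D$ is the effective radius in (3) and a logarithm is omitted. Row five assumes a start in the strongly convex region.*

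Our contributions are the following.

- **Time-Uniform Rényi Bounds:** Theorem 1 bounds the privacy loss of (1) uniformly in $T$, for full batches and minibatches. To our knowledge, it is the first such bound that needs neither projection nor a strongly convex term. Theorem 2 shows that it is tight up to a logarithm that does not depend on $n$, $q$ or $T$.
- **A Critical Rényi Order:** Under linear growth, Theorem 3 locates the order at which time-uniform privacy fails, to within an additive $1/4$.
- **Local Strong Convexity Suffices:** Theorem 4 obtains the strongly convex bound from curvature on a single ball.
- **Applications:** Sections 5 and 6 treat sparse logistic regression and Huber regression.

### 1.1 Additional Related Work

**Privacy of the last iterate.** Privacy amplification by iteration is due to Feldman et al. [14], and was sharpened in [3, 10]. Time-uniform bounds for nonconvex losses use a projection [5, 12] or a strongly convex term [8]. Recent work on unlearning [7] and on perturbed objectives [22] also relies on strong convexity. For strongly convex objectives, the privacy of exact Gibbs sampling is analyzed in [15].

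**Lyapunov functions and entropy methods.** Altschuler and Talwar [4] prove exponential tail bounds for Langevin iterates with convex potentials. Zhang et al. [24] analyze sub-quadratic SGD with a Lyapunov function that joins a quadratic core to an exponential tail, and they combine it with the drift and contraction method of [19]. We use a gluing of this kind, with exponents adapted to Gaussian noise. Our entropy accounting for a conditioned chain is a discrete form of the Föllmer drift method [16]. Inequality (13) below is an analogue of the HWI inequality [18], derived from a Harnack inequality in the manner of [9]. The link between Harnack inequalities and Rényi bounds is developed in [2].

## 2 Preliminaries

Fix datasets $\mathcal S,\mathcal S'$ that differ in one record. A prime marks an object defined from $\mathcal S'$.

**Assumption 1 (Convexity, Smoothness and Sensitivity).** Each $\ell(\cdot\,;z)$ is convex with $L$-Lipschitz gradient, and $\eta\le1/L$. Moreover, $\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|\le G$ for all $\theta,z,z'$.

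**Assumption 2 (Growth).** There are $b,\Delta>0$ and $k\in[1,2]$ such that $\eta b\Delta^{k-2}\le2$ and, for every batch $B$ of either dataset,
$$
(f_B+r)(\theta)-(f_B+r)(0)\ge b\,(\|\theta\|^k-\Delta^k),\qquad\forall\theta\in\mathbb R^d. \tag{2}
$$

Every coercive convex function satisfies (2) with $k=1$ and some $b,\Delta$. If $r=0$, the condition $\eta b\Delta^{k-2}\le 2$ is automatic: adding (2) at $\pm\theta$ with $\|\theta\|=2\Delta$ gives $b\Delta^{k-2}\le2L$. If every $\ell(\cdot\,;z)+r$ satisfies (2), then Assumption 2 holds for all datasets, and our bounds are worst-case privacy guarantees.

### 2.1 Notations

We write $\mathsf R_q(P\|P')=\frac1{q-1}\log\mathbb E_{P'}(dP/dP')^q$ for Rényi divergence and $\mathsf{KL}$ for relative entropy. Let $\varepsilon_T(q)$ be the larger of the two Rényi divergences between the laws of $\theta_T$ and $\theta'_T$. Let $\varepsilon_\infty(q)=\sup_T\varepsilon_T(q)$. Define
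$$
D=\Delta+\Big(\frac d{\beta b}\Big)^{1/k},\qquad \bar\varepsilon=\beta sD,\qquad \Lambda=\log(2+\beta bD^k). \tag{3}
$$
If $m<n$, let $a=\eta G/(m\sigma)$, the inverse of the noise multiplier. If $m=n$, let $a=0$. The letters $C,c$ denote positive universal constants, which may change between occurrences.

For $u\in[0,1]$, put $\psi_B^u=(1-u)\psi_B+u\psi'_B$. Let $K_u$ be the transition kernel of (1) with these maps, and let $P_u$ be the resulting law of $\theta_T$. Under Assumption 1, each $\psi^u_B$ is nonexpansive.

We often use the Donsker–Varadhan inequality,
$$
\mathbb E_Q\phi\le\mathsf{KL}(Q\|P)+\log\mathbb E_Pe^{\phi}. \tag{DV}
$$

## 3 Challenges of Analyzing Unprojected Noisy SGD and a Piecewise Lyapunov Function

### 3.1 Limitations of Prior Work

Earlier analyses rest on the following estimate [3, 14]. Appendix A recalls its proof.

**Lemma 1.** Let Assumption 1 hold, and let $\pi=K_u^\tau(x,\cdot)$ and $\pi'=K_{u'}^\tau(y,\cdot)$. Suppose that $u=u'$ and $s_0=0$, or that $m=n$ and $s_0=s$. Put
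$$
\Theta=\frac{\beta(\|x-y\|+\eta s_0\tau)^2}{4\eta\tau}.
$$
Then $\mathsf R_q(\pi\|\pi')\le q\Theta$ for all $q>1$, and every probability measure $\nu$ satisfies
$$
\sqrt{\mathsf{KL}(\nu\|\pi')}\le\sqrt{\mathsf{KL}(\nu\|\pi)}+\sqrt\Theta. \tag{4}
$$

With a projection, one bounds $\|x-y\|$ by the diameter and optimizes $\tau$. Without a projection, one must average $e^{q(q-1)\Theta}$ over the states at time $T-\tau$. Tail bounds of order $e^{-\|x\|^k}$ with $k<2$ cannot control this average. Discarding the tails gives only approximate differential privacy, with $\varepsilon$ of order $n^{-1/2}$.

The difficulty is that no single $\tau$ suits all outputs, because a rare output can result from a long excursion. We therefore condition on an output event and measure how far back in time the conditioning is felt. A Lyapunov function controls this time.

### 3.2 A Piecewise Lyapunov Function

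For $\gamma,R>0$, define
$$
V(\theta)=\begin{cases}\exp\big(\gamma\|\theta\|^k\big),&\|\theta\|>R,\\[2pt] \exp\big(\gamma\big[\tfrac k2R^{k-2}\|\theta\|^2+(1-\tfrac k2)R^k\big]\big),&\|\theta\|\le R.\end{cases} \tag{5}
$$
The function $\log V$ is concave in $\|\theta\|^2$. Its drift is therefore bounded by an explicit Gaussian integral, whichever piece the next iterate lands in.

**Lemma 2.** Under Assumptions 1 and 2, the chain with kernel $K_u$ has the following properties.

1. With $\gamma=\beta b/48$, we have $\sup_t\mathbb E e^{\gamma\|\theta_t\|^k}\le e^{C_1\gamma D^k}$ for a universal $C_1\ge1$.
2. If $k=1$, then $\sup_t\mathbb Ee^{\gamma\|\theta_t\|}<\infty$ for every $\gamma<\beta b$.

The proof is in Appendix B.

### 3.3 Pivot Results

Let $\zeta_t$ be the derivative in $u$ of the log transition density of $K_u$, evaluated at $(\theta_t,\theta_{t+1})$. Define the score of the output by $\Gamma_u=\mathbb E[\sum_{t<T}\zeta_t\mid\theta_T]$. The transition densities are finite Gaussian mixtures whose means have bounded $u$-derivatives. We may thus differentiate under the integral:
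$$
\frac{d}{du}\mathbb E_{P_u}\phi=\mathbb E_{P_u}[\phi\,\Gamma_u]\qquad\text{for bounded }\phi. \tag{6}
$$

In both propositions below, $T\ge1$ and $u$ are arbitrary, and $A$ is any Borel set with $P_u(A)=e^{-H}>0$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $a\le1$. Then
$$
\big|\mathbb E_{P_u}[\Gamma_u\mid A]\big|\le\min\big\{\omega(H)+Ca^2H,\ e^{H/8}\omega(H)\big\},
$$
where
$$
\omega(H)=C\beta s\Big[D\log(2+H)+\Big(\frac H{\beta b}\Big)^{1/k}\Big].
$$

The second result replaces growth by local curvature.

**Assumption 3 (Local Strong Convexity).** We have $m=n$ and $r=0$. The objective of $\mathcal S$ has a minimizer $\theta^*$. The objectives of both datasets are $\mu$-strongly convex on $\{\|\theta-\theta^*\|\le\Delta\}$, and $\beta\mu\Delta^2\ge88d$.

The last condition says that typical fluctuations, of size $\sqrt{d/(\beta\mu)}$, fit inside the ball.

**Proposition 2.** Let Assumptions 1 and 3 hold. Put $b=\mu\Delta$ and $D_0=\Delta+\|\theta^*\|$. If $s\le b/88$, then
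$$
\big|\mathbb E_{P_u}[\Gamma_u\mid A]\big|\le Cs\Big(\sqrt{\beta D_0H/b}+H/b\Big).
$$

The next lemma converts such estimates into privacy bounds.

**Lemma 3.** Suppose that $|\mathbb E_{P_u}[\Gamma_u\mid A]|\le w(-\log P_u(A))$ for all $u$ and all $A$ of positive probability, where $w$ is nondecreasing. Let $\Psi(\lambda)=\sup_{H\ge0}\{\lambda w(H)-H/2\}$. For $q\ge2$,
$$
\varepsilon_T(q)\le\min\Big\{\frac{\Psi(q)+\log3}{q-1},\ \ 2q\,e^{\Psi(2q)/2}\sup_u\|\Gamma_u\|_{L^4}^2\Big\}. \tag{7}
$$

These three results are proved in Appendices C, D and E.

## 4 Main Results

### 4.1 Time-Uniform Rényi Bounds

**Theorem 1 (Upper Bound).** Let Assumptions 1 and 2 hold, with $q\ge2$ and $qa^2\le c$. Then
$$
\varepsilon_\infty(q)\le C\Big[\Lambda\min\{q\bar\varepsilon^2,\bar\varepsilon\}+\beta s\Big(\frac{Cqs}b\Big)^{1/(k-1)}\Big].
$$
For $k=1$, the last term is $0$ if $Cqs<b$ and $+\infty$ otherwise. If also $q\bar\varepsilon\le c$, then $\varepsilon_\infty(q)\le Cq\bar\varepsilon^2$.

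The condition $qa^2\le c$ is vacuous for full batches. Restrictions of this type are usual for the subsampled Gaussian mechanism [1, 3]. Orders below 2 are covered by monotonicity in $q$. With the other parameters fixed, the loss is $O(1/n^2)$.

**Theorem 2 (Lower Bound).** Let $m=n$. Fix $d,k,b,\Delta,\beta$, an order $q\ge2$, and $s\le b\Delta^{k-1}$. There are a loss and adjacent datasets such that, for all sufficiently small $\eta$, Assumptions 1 and 2 hold and
$$
\varepsilon_\infty(q)\ge c\Big[\min\{q\bar\varepsilon^2,\bar\varepsilon\}+\beta s\Big(\frac{cqs}b\Big)^{1/(k-1)}\Big].
$$
The last term is omitted when $k=1$.

In particular, the dimension dependence of $D$ cannot be improved. For $k>1$, the worst-case loss at large orders grows exactly as $q^{1/(k-1)}$.

### 4.2 The Critical Order under Linear Growth

**Theorem 3 (Phase Transition).** Let $m=n$ and $k=1$.

1. Under Assumptions 1 and 2, $\varepsilon_\infty(q)<\infty$ whenever $1<q\le b/s+3/4$.
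2. For every $d$ and every $\eta\le\Delta/(b+G)$, there is an instance satisfying both assumptions such that, for all $q>b/s+1$,
$$
\liminf_{T\to\infty}\frac{\varepsilon_T(q)}T\ge\eta\beta b\Big(s-\frac b{q-1}\Big)>0.
$$

Neither end of this window depends on the noise level, the stepsize or the dimension. In particular, more noise does not move it.

### 4.3 Dimension-Free Bounds under Local Strong Convexity

**Theorem 4 (Local Strong Convexity).** Under Assumptions 1 and 3, for $2\le q\le c\mu\Delta/s$,
$$
\varepsilon_\infty(q)\le\frac{Cq\beta s^2}\mu\Big(1+\frac{\|\theta^*\|}\Delta\Big).
$$

When $\|\theta^*\|\le\Delta$, this is optimal up to a constant. Indeed, the objectives $\frac\mu2\theta^2$ and $\frac\mu2\theta^2-s\theta$ give Gaussian limits whose means differ by $s/\mu$ and whose common variance is at most $2/(\beta\mu)$. Their divergence is at least $q\beta s^2/(4\mu)$.

Theorems 1 and 4 are proved in Appendix F, Theorem 2 in Appendix G, and Theorem 3 in Appendix H.

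## 5 Application to Sparse Logistic Regression

### 5.1 Model Setup

Records are pairs $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. Let $\ell(\theta;x,y)=\log(1+e^{-yx^\top\theta})$ and $r(\theta)=\lambda\|\theta\|_1$. Take $\eta\le\min\{4,\lambda^{-2}\}$.

### 5.2 Main Results for Sparse Logistic Regression

**Corollary 1.**

1. Let $\lambda>0$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$. If
$$
n\ge\frac{C(\beta+d)\log(1/\delta)}{\lambda\varepsilon}\qquad\text{and}\qquad a^2\le\frac{c\,\varepsilon}{\log(1/\delta)},
$$
then $\theta_T$ is $(\varepsilon,\delta)$-differentially private for every $T$.
2. Let $\lambda=0$, $d=1$ and $m=n\ge2$. No $(\varepsilon,\delta)$ guarantee with $\varepsilon<\infty$ and $\delta<1/2$ holds for every $T$.

*Proof.* For part 1, the loss is nonnegative and equals $\log 2$ at zero. Both assumptions therefore hold for all datasets, with $L=1/4$, $G=2$, $k=1$, $b=\lambda$ and $\Delta=(\log2)/\lambda$. Hence $\bar\varepsilon\le2(\beta+d)/(\lambda n)$.

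At $q=1+2\log(1/\delta)/\varepsilon$, Theorem 1 gives $\varepsilon_\infty(q)\le Cq\bar\varepsilon^2\le\varepsilon/2$. A Rényi bound $\varepsilon'$ at order $q$ implies $(\varepsilon'+\frac{\log(1/\delta)}{q-1},\delta)$-differential privacy [17]. This proves part 1.

For part 2, let every record of $\mathcal S$ be $(1,1)$, and let $\mathcal S'$ flip one label. Under $\mathcal S$ the gradient is negative, so $\theta_T\ge\sigma\sum_{t<T}\xi_t$. Thus $\liminf_T\mathbb P(\theta_T>R)\ge1/2$ for every $R$. The objective of $\mathcal S'$ is at least $|\theta|/n$. Lemma 2, applied to $\mathcal S'$ alone, gives $\sup_T\mathbb P(\theta'_T>R)\to0$ as $R\to\infty$. ∎

## 6 Application to Robust Regression

### 6.1 Model Setup

Let $\operatorname{Hub}_\Delta(t)=t^2/(2\Delta)$ for $|t|\le\Delta$, and $\operatorname{Hub}_\Delta(t)=|t|-\Delta/2$ otherwise. Take $\ell(\theta;x,y)=\operatorname{Hub}_1(y-x^\top\theta)$ with $\|x\|\le1$. Let $r=0$, $m=n$ and $\eta\le1$. Assumption 1 holds with $L=1$ and $G=2$.

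### 6.2 Main Results for Robust Regression

**Corollary 2.**

1. Suppose that the covariates are public with $\frac1n\sum_ix_ix_i^\top\succeq\kappa I$, and that the private responses lie in $[-1,1]$. For all adjacent response vectors and $2\le q\le c\kappa n/(\beta+d)$,
$$
\varepsilon_\infty(q)\le Cq\Big(\frac{\beta+d}{\kappa n}\Big)^2.
$$
2. Let the responses be arbitrary, and let $\theta^*$ minimize the objective of $\mathcal S$. Suppose that the inliers $\mathcal I=\{i:|y_i-x_i^\top\theta^*|\le1/2\}$ satisfy $\frac1n\sum_{i\in\mathcal I}x_ix_i^\top\succeq2\mu I$, and that $\beta\mu\ge352d$. For every neighbor $\mathcal S'$ and $2\le q\le c\mu n$,
$$
\varepsilon_\infty(q)\le\frac{Cq\beta(1+\|\theta^*\|)}{\mu n^2}.
$$

*Proof.* In part 1, $|x_i^\top\theta|\ge(x_i^\top\theta)^2/\|\theta\|$. The objective is therefore at least $\kappa\|\theta\|-3/2$, and it is at most $1/2$ at zero. Apply Theorem 1 with $k=1$, $b=\kappa$ and $\Delta=2/\kappa$.

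In part 2, the inlier losses are quadratic on the ball of radius $1/2$ around $\theta^*$. Replacing a record removes at most $1/n\le\mu$ of their curvature. Apply Theorem 4 with $\Delta=1/2$. ∎

Part 2 is a guarantee for the given dataset against all of its neighbors. It is not a worst-case guarantee over datasets.

## 7 Conclusion

For convex objectives, coercivity can replace both projection and global strong convexity in the privacy analysis of the last iterate. The growth exponent determines how the loss depends on the Rényi order, and linear growth creates a critical order. Two gaps remain. Our upper and lower bounds differ by the factor $\Lambda$ when $q\bar\varepsilon$ is large. Also, Theorems 2–4 concern full batches only.

## References

[1] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[2] J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv, 2023.

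[3] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.

[4] J. Altschuler and K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629.

[5] S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv, 2023.

[6] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci., 2009.

[7] H. Benarroch, J. Atif and O. Cappé. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.

[8] A. Bertazzi, T. Johnston, G. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. ICML, 2025.

[9] S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. J. Math. Pures Appl., 2001.

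[10] J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. ICML, 2024.

[11] F. Bolley and C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. Ann. Fac. Sci. Toulouse, 2005.

[12] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. ICLR, 2025.

[13] R. Chourasia, J. Ye and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.

[14] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS, 2018.

[15] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[16] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[17] I. Mironov. Rényi differential privacy. CSF, 2017.

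[18] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.

[19] Q. Qin and J. Hobert. Geometric convergence bounds for Markov chains in Wasserstein distance based on generalized drift and contraction conditions. Ann. Inst. H. Poincaré Probab. Statist., 2022.

[20] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inf. Theory, 2014.

[21] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[22] A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

[23] J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS, 2022.

[24] Y. Zhang, D. Huo, Y. Chen and Q. Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression. arXiv:2504.08178.

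## A Proof of Lemma 1

Condition on the batches. The two chains then use nonexpansive maps $\psi_t$ and $\tilde\psi_t$ that differ by at most $\eta s_0$. Let $x_t$ be the first chain, and put $\vartheta=\|x-y\|/\tau+\eta s_0$. Define $y_0=y$ and
$$
y_{t+1}=\tilde\psi_t(y_t)+\sigma\xi_t+h_t,
$$
where $h_t$ is the projection of $\psi_t(x_t)-\tilde\psi_t(y_t)$ onto the centered ball of radius $\vartheta$. By induction, $\|x_t-y_t\|\le(1-t/\tau)\|x-y\|$. Hence $y_\tau=x_\tau$.

Thus $\pi$ is the output law of the second chain when its noise receives predictable shifts of size at most $\vartheta$. Adaptive composition of Gaussian mechanisms [17] gives $\mathsf R_q(\pi\|\pi')\le q\tau\vartheta^2/(2\sigma^2)=q\Theta$. Averaging over batches preserves this bound, because $e^{(q-1)\mathsf R_q}$ is jointly convex.

Next, apply (DV) to $(q-1)\log(d\pi/d\pi')$. This gives $\mathsf{KL}(\nu\|\pi')\le\frac q{q-1}\mathsf{KL}(\nu\|\pi)+q\Theta$. Minimizing over $q$ proves (4). ∎

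## B Proof of Lemma 2

### B.1 Two General Facts

Let $M=\max\{\|\theta\|,R\}$ and $\alpha=k\gamma M^{k-2}/2$. Concavity gives $\log V(x)\le\log V(\theta)+\alpha(\|x\|^2-\|\theta\|^2)$ for all $x$. Moreover, when $2\alpha\sigma^2<1$,
$$
\mathbb Ee^{\alpha\|y+\sigma\xi\|^2}=(1-2\alpha\sigma^2)^{-d/2}\exp\frac{\alpha\|y\|^2}{1-2\alpha\sigma^2}.
$$
Consequently, if $4\alpha\sigma^2\le1$ and $\|y\|\le M$, then
$$
\log\frac{\mathbb EV(y+\sigma\xi)}{V(\theta)}\le\alpha\Big[\|y\|^2-\|\theta\|^2+2\sigma^2d+2\alpha\sigma^2(1+4\alpha\sigma^2)M^2\Big]. \tag{8}
$$

For the second fact, let $\kappa_1,\kappa_2>0$. Suppose that $K_uV\le e^{\kappa_1}V$ everywhere, and that $K_uV\le e^{-\kappa_2}V$ outside a set on which $V\le\bar V$. Then $K_uV\le e^{-\kappa_2}V+(e^{\kappa_1}-e^{-\kappa_2})\bar V$. Induction and concavity of $1-e^{-x}$ give
$$
\sup_t\mathbb EV(\theta_t)\le\max\big\{V(\theta_0),\ (1+\kappa_1/\kappa_2)e^{\kappa_1}\bar V\big\}. \tag{9}
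$$

### B.2 Main Proof

For $F=f_B+r$ and $y=\psi_B(\theta)$, the proximal gradient inequality [6, Lemma 2.3] states that $2\eta(F(y)-F(0))\le\|\theta\|^2-\|y\|^2$. With (2), this yields
$$
\|y\|^2+2\eta b\|y\|^k\le\|\theta\|^2+2\eta b\Delta^k. \tag{10}
$$
The left side is convex in $y$, so (10) also holds for $y=\psi^u_B(\theta)$. In particular, $\|y\|\le\max\{\|\theta\|,\Delta\}$. Note also that $V(\theta)\ge e^{\gamma\|\theta\|^k}$.

**Part 1.** We claim that
$$
\|y\|^2-\|\theta\|^2\le-\tfrac13\eta b\|\theta\|^k+2\eta b\Delta^k .
$$
If $\|y\|\ge\|\theta\|/2$, this follows from (10). Otherwise the left side is at most $-\frac34\|\theta\|^2$. That suffices for $\|\theta\|\ge\Delta$, since then $\eta b\|\theta\|^{k-2}\le2$. For $\|\theta\|<\Delta$, the right side is positive.

Take $R=D$ and $\gamma=\beta b/48$. Then $4\alpha\sigma^2\le\eta bM^{k-2}/6\le1$ and $2\sigma^2d\le4\eta bD^k$. The right side of (8) is therefore at most
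$$
\alpha\eta b\big(7D^k-\|\theta\|^k/6\big).
$$
Put $\kappa=\gamma\eta bD^{2k-2}\le2\gamma D^k$. The displayed quantity is at most $7\kappa$ everywhere, and at most $-\kappa/24$ when $\|\theta\|\ge84D$. By (9),
$$
\mathbb EV(\theta_t)\le169\exp\big((14+84^2)\gamma D^k\big).
$$
Since $\gamma D^k\ge1/48$, part 1 follows.

**Part 2.** Let $k=1$. Then $\|y\|^2-\|\theta\|^2\le2\eta b(5\Delta-\|\theta\|)$. If $\|y\|\ge\|\theta\|-2\eta b$, this follows from (10) and $\eta b\le2\Delta$. Otherwise, it follows by factoring the left side.

Write $\gamma=(1-\epsilon)\beta b$ with $\epsilon\in(0,1)$, and take $R=30D/\epsilon$. Then $4\alpha\sigma^2\le8\Delta/M\le1$. The right side of (8) is at most
$$
2\alpha\eta b\big[15D-\|\theta\|+(1-\epsilon)M\big].
$$
This is at most $\gamma\eta b$ everywhere, and at most $-\epsilon\gamma\eta b/2$ when $\|\theta\|\ge R$. Now apply (9). ∎

## C Proof of Proposition 1

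Fix $u$, and put $v=\eta s/\sigma=s\sqrt{\beta\eta/2}$.

### C.1 The One-Step Score

We show that, conditionally on $\theta_t$, the score $\zeta_t$ is centered and satisfies
$$
\|\zeta_t\|_{L^8}\le Cv,\qquad \log\mathbb Ee^{\lambda\zeta_t}\le C\lambda^2v^2\quad\text{whenever }8|\lambda|a^2\le1. \tag{11}
$$
If $m=n$, then $\zeta_t=\langle(\psi'-\psi)(\theta_t),\xi_t\rangle/\sigma$. This is a centered Gaussian with variance at most $v^2$.

Suppose that $m<n$, and let $p=m/n$, so that $pa=v$. Generate the batch as follows. Draw a uniform batch $B^0$ that avoids the differing record, and a uniform element $j$ of $B^0$. Draw $I\sim\operatorname{Bernoulli}(p)$. If $I=1$, replace $j$ by the differing record.

Given $(B^0,j)$, the next iterate is $\psi_{B^0}(\theta_t)+\sigma W$, where $W=\xi_t+I\delta_u$. The vector $\delta_u$ is affine in $u$, and $\|\delta_u\|,\|\dot\delta_u\|\le a$. The score of $W$ is the centered variable
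$$
\hat\zeta=\mathbb P(I=1\mid W)\,\langle\dot\delta_u,W-\delta_u\rangle .
$$
Since $\zeta_t$ is a conditional expectation of $\hat\zeta$, it suffices to prove (11) for $\hat\zeta$.

Let $\rho$ be one plus the norm of the projection of $\xi_t$ onto $\operatorname{span}(\delta_u,\dot\delta_u)$. This space has dimension at most two. Bayes' rule and $a\le1$ give $|\hat\zeta|\le a\rho\min\{1,pe^{a\rho}\}$. Hence
$$
|\hat\zeta|\le v\rho e^\rho\qquad\text{and}\qquad|\hat\zeta|\le3v\rho+a^2\rho^2,
$$
where the second bound follows by separating $a\rho\le1$ from $a\rho>1$. The first bound gives the $L^8$ estimate. For $8|\lambda|a^2\le1$, the two together give
$$
\mathbb Ee^{\lambda\hat\zeta}\le1+\lambda^2v^2\,\mathbb E\big[\rho^2e^{2\rho+3|\lambda|v\rho+\rho^2/8}\big]\le1+C\lambda^2v^2e^{C\lambda^2v^2}.
$$
This proves (11).

### C.2 The Conditioned Chain

Let $Q$ be the law of the path conditioned on $\theta_T\in A$. Define
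$$
g_t(x)=e^H\,\mathbb P(\theta_T\in A\mid\theta_t=x)\le e^H,\qquad H_t=\mathbb E_Q\log g_t(\theta_t).
$$
Up to time $t$, the measure $Q$ has density $g_t(\theta_t)$. Thus $H_t$ is the relative entropy between the conditioned and unconditioned laws of $\theta_t$. Under $Q$ the path is Markov. The expected relative entropy between its transition at time $t$ and $K_u$ equals $H_{t+1}-H_t$. Therefore $0=H_0\le\dots\le H_T=H$.

Apply (DV) and (11) conditionally on $\theta_t$, optimize $\lambda$, and use Jensen's inequality. We obtain
$$
|\mathbb E_Q\zeta_t|\le Cv\sqrt{H_{t+1}-H_t}+Ca^2(H_{t+1}-H_t).
$$

For a second bound, abbreviate $g_t=g_t(\theta_t)$. Since $\mathbb E[g_t\zeta_t]=0$, we have $\mathbb E_Q\zeta_t=\mathbb E[(g_{t+1}-g_t)\zeta_t]$. Hence
$$
|\mathbb E_Q\zeta_t|\le\big\|\sqrt{g_{t+1}}-\sqrt{g_t}\big\|_{L^2}\,\big\|(\sqrt{g_{t+1}}+\sqrt{g_t})\zeta_t\big\|_{L^2}\le Cve^{H/8}\sqrt{H_{t+1}-H_t}.
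$$
For the first factor, we bounded squared Hellinger distance by relative entropy. For the second, we used Hölder's inequality, (11), and $\|g_t\|_{L^{4/3}}\le e^{H/4}$.

Since $\mathbb E_{P_u}[\Gamma_u\mid A]=\sum_t\mathbb E_Q\zeta_t$, it remains to prove
$$
v\sum_{t<T}\sqrt{H_{t+1}-H_t}\le C\beta s\Big[D\log(2+H)+\Big(\frac H{\beta b}\Big)^{1/k}\Big]. \tag{12}
$$

### C.3 The Entropy Must Double

Let $t<t+\tau\le T$. Let $\mathsf W_t$ be the 2-Wasserstein distance between the conditioned and unconditioned laws of $\theta_t$. We claim that
$$
H_{t+\tau}\le2H_t\quad\Longrightarrow\quad\sqrt{\tau H_t}\le2\,\mathsf W_t\sqrt{\beta/\eta}. \tag{13}
$$

Let $\nu_x$ be the law of $\theta_{t+\tau}$ under $Q$ given $\theta_t=x$. Put
$$
h(x)=\mathsf{KL}\big(\nu_x\|K_u^\tau(x,\cdot)\big)=\mathbb E_{\nu_x}\log g_{t+\tau}-\log g_t(x).
$$
Then $\mathbb E_Qh(\theta_t)=H_{t+\tau}-H_t\le H_t$. For any $y$, (DV) gives
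$$
\log g_t(y)\ge\mathbb E_{\nu_x}\log g_{t+\tau}-\mathsf{KL}\big(\nu_x\|K_u^\tau(y,\cdot)\big).
$$
Combine these two displays with (4). With $\Theta=\beta\|x-y\|^2/(4\eta\tau)$, we get
$$
\log g_t(x)\le\log g_t(y)+2\sqrt{\Theta\,h(x)}+\Theta .
$$
Integrate over an optimal coupling in which $x$ has the conditioned law and $y$ the unconditioned law. Use $\log g_t(y)\le g_t(y)-1$ and Cauchy–Schwarz. This yields
$$
H_t\le2\sqrt{\bar\Theta H_t}+\bar\Theta,\qquad\bar\Theta=\frac{\beta\mathsf W_t^2}{4\eta\tau}.
$$
Hence $\bar\Theta\ge(\sqrt2-1)^2H_t$, which proves (13).

### C.4 Bounding the Wasserstein Distance

Write $\nu$ and $\pi$ for the conditioned and unconditioned laws of $\theta_t$. With $\gamma=\beta b/48$, put $Y(x)=\gamma(\|x\|^k-C_1D^k)_+$. Lemma 2 gives $\mathbb E_\pi e^Y\le2$. Also, $\|x\|\le C_1D+(Y/\gamma)^{1/k}$.

We use two known inequalities. The first is [21, Theorem 6.15]:
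$$
\mathsf W_t^2\le2\int\|x\|^2\,d|\nu-\pi|.
$$
The second is the weighted Pinsker inequality [11]. For $\phi\ge0$,
$$
\int\phi\,d|\nu-\pi|\le\big(\tfrac32+\log\mathbb E_\pi e^{2\phi}\big)\big(\sqrt{H_t}+H_t/2\big).
$$

Taking $\phi=Y/2$ gives $\int Y\,d|\nu-\pi|\le C(\sqrt{H_t}+H_t)$. Since $g_t\le e^H$, we have $\nu(Y>x)\le2e^{H-x}$. Therefore $\int Y^{4/k-1}d(\nu+\pi)\le C(1+H)^{4/k-1}$. By Cauchy–Schwarz,
$$
\int Y^{2/k}\,d|\nu-\pi|\le C\big(\sqrt{H_t}+H_t\big)^{1/2}(1+H)^{2/k-1/2}.
$$
Pinsker's inequality bounds $\int d|\nu-\pi|$ by $\min\{2,\sqrt{2H_t}\}$. Altogether,
$$
\mathsf W_t\le CD\min\{1,H_t^{1/4}\}+C(\beta b)^{-1/k}\big(\sqrt{H_t}+H_t\big)^{1/4}(1+H)^{1/k-1/4}. \tag{14}
$$

### C.5 Summing over Scales

For $j\ge0$, let $I_j=\{t:2^{-j-1}H<H_t\le2^{-j}H\}$. Each $I_j$ is an interval. Consider the terms of the sum in (12) with $t+1\in I_j$.

At most one of them has $t\notin I_j$, and it is at most $\sqrt{2^{-j}H}$. By Cauchy–Schwarz and (13), the others sum to at most $2\mathsf W_{\min I_j}\sqrt{\beta/\eta}$. Insert (14) and sum over $j$:
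$$
\sum_{t<T}\sqrt{H_{t+1}-H_t}\le C\sqrt H+C\sqrt{\frac\beta\eta}\Big[D\log(2+H)+\Big(\frac{1+H}{\beta b}\Big)^{1/k}\Big].
$$
Multiply by $v$. To obtain (12), use $(\beta b)^{-1/k}\le D$ and
$$
\sqrt{\frac{\eta H}\beta}\le\sqrt{\frac{2\Delta^{2-k}H}{\beta b}}\le\sqrt2\max\Big\{\Delta,\Big(\frac H{\beta b}\Big)^{1/k}\Big\}.\qquad∎
$$

## D Proof of Proposition 2

Translate so that $\theta^*=0$. Then $D_0=\Delta+\|\theta_0\|$. Each $\psi^u$ is nonexpansive, and it is $(1-\eta\mu)$-Lipschitz on the ball of radius $\Delta$. Call $\theta$ *outside* if $\|\theta\|\ge\Delta$.

**Drift.** Since $\psi(0)=0$, splitting the segment from $0$ to $\theta$ at the sphere gives
$$
\|\psi(\theta)\|\le\|\theta\|-\eta\mu\min\{\|\theta\|,\Delta\}.
$$
Let $y=\psi^u(\theta)$ and $M=\max\{\|\theta\|,\Delta\}$. We have $\|y-\psi(\theta)\|\le\eta s$ and $\eta b\le\Delta$. It follows that $\|y\|\le M$ and
$$
\|y\|^2-\|\theta\|^2\le3\eta sM-\eta bM\,\mathbf 1\{\theta\text{ outside}\}.
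$$
Use (5) with $k=1$, $R=\Delta$ and $\gamma=\beta b/88$. Each of the last two terms in the bracket of (8) is at most $4\eta bM/88$. With $\kappa=\gamma\eta b/2$, we obtain
$$
K_uV(\theta)\le V(\theta)\exp\big(\kappa\big[\tfrac18-\mathbf 1\{\theta\text{ outside}\}\big]\big). \tag{15}
$$
By (9), $\sup_t\mathbb EV(\theta_t)\le2e^{2\gamma D_0}$.

**Time outside the ball.** Let $O_{t,j}$ count the indices $i\ge0$ with $t-j<i\le t$ for which $\theta_i$ is outside. Iterating (15) and using $V\ge1$ gives $\mathbb Ee^{\kappa(O_{t,j}-j/8)}\le2e^{2\gamma D_0}$. Hence
$$
\mathbb P(O_{t,j}\ge j/4)\le2e^{-\kappa j/16}\qquad\text{for }j\ge64D_0/(\eta b).
$$
For $x\ge1$, put $J=\lceil64D_0/(\eta b)+16x/\kappa\rceil$, and take a union bound over $j=J,2J,4J,\dots$. With probability at least $1-4e^{-x}$, we have $O_{t,j}\le j/2$ for all $j\ge J$. On this event,
$$
N_t:=\sum_{j=0}^t(1-\eta\mu)^{j-O_{t,j}}\le J+\frac2{\eta\mu}.
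$$
Define $Q$, $g_t$ and $H_t$ as in Section C.2. The density of $Q$ is at most $e^H$, so
$$
\tau:=\Big\lceil\max_{t<T}\|N_t\|_{L^2(Q)}\Big\rceil\le\frac C\eta\Big(\frac{D_0}b+\frac{1+H}{\beta b^2}\Big). \tag{16}
$$

**Contraction.** Let $\varphi_t=\mathbb E_Q[\xi_t\mid\theta_t]$. The formula for $\zeta_t$ in Section C.1 gives $|\mathbb E_Q\zeta_t|\le v\,\mathbb E_Q\|\varphi_t\|$. Applying (DV) to linear functions of $\xi_t$ gives $\sum_t\mathbb E_Q\|\varphi_t\|^2\le2H$.

Put $\bar g_t(y)=\mathbb Eg_{t+1}(y+\sigma\xi)$, which is smooth and Lipschitz. Then $g_t=\bar g_t\circ\psi^u$ and $\varphi_t=\sigma\nabla\log\bar g_t(\psi^u(\theta_t))$. Let $\chi$ equal $1$ outside and $1-\eta\mu$ elsewhere. For almost every $x$,
$$
\|\nabla g_t(x)\|\le\chi(x)\,\|\nabla\bar g_t(\psi^u(x))\|.
$$
For $1\le t<T$, we have $\nabla\bar g_{t-1}(y)=\mathbb E\nabla g_t(y+\sigma\xi)$. Therefore
$$
\|\varphi_{t-1}\|\le\mathbb E_Q\big[\chi(\theta_t)\|\varphi_t\|\ \big|\ \theta_{t-1}\big].
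$$
Iterating with the Markov property gives $\sum_{i\le t}\mathbb E_Q\|\varphi_i\|\le\mathbb E_Q[N_t\|\varphi_t\|]$.

By Cauchy–Schwarz, the last $\min\{\tau,T\}$ terms of $\sum_{i<T}\mathbb E_Q\|\varphi_i\|$ total at most $\sqrt{2\tau H}$. If $T>\tau$, one of these indices $t$ has $\mathbb E_Q\|\varphi_t\|^2\le2H/\tau$. The terms up to that index total at most $\tau\sqrt{2H/\tau}$. Consequently,
$$
\big|\mathbb E_{P_u}[\Gamma_u\mid A]\big|\le2v\sqrt{2\tau H}.
$$
Insert (16) and use $\beta bD_0\ge1$. ∎

## E Proof of Lemma 3

**Exponential moments.** Suppose that $A=\{\Gamma_u>w(x)\}$ has probability $e^{-H}>e^{-x}$. Then $\mathbb E[\Gamma_u\mid A]>w(x)\ge w(H)$, a contradiction. The same argument applies to $-\Gamma_u$, so
$$
P_u\big(|\Gamma_u|>w(x)\big)\le2e^{-x}. \tag{17}
$$
Integrating gives $\mathbb Ee^{\lambda|\Gamma_u|}\le3e^{\Psi(\lambda)}$ for $\lambda>0$. Also $\mathbb E\Gamma_u=0$ by (6). For $|\lambda|\le q$, it follows that
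$$
\mathbb Ee^{\lambda\Gamma_u}\le1+\tfrac{q^2}2\mathbb E\big[\Gamma_u^2e^{q|\Gamma_u|}\big]\le1+q^2\|\Gamma_u\|_{L^4}^2e^{\Psi(2q)/2}.
$$
Put $\mathcal M=\sup_u\sup_{|\lambda|\le q}\log\mathbb Ee^{\lambda\Gamma_u}$. It now suffices to prove $\varepsilon_T(q)\le\mathcal M/(q-1)$.

**Interpolation.** We use Gross's device of differentiating a norm with a varying exponent. Let $\lambda=1/\log\frac q{q-1}\le q$ and $p(u)=e^{u/\lambda}$. For $g$ bounded between positive constants, put
$$
\Phi(u)=\frac1{p(u)}\log\mathbb E_{P_u}g^{p(u)},\qquad dQ_u\propto g^{p(u)}dP_u .
$$
By (6) and (DV),
$$
\Phi'(u)=\frac{\mathsf{KL}(Q_u\|P_u)+\lambda\,\mathbb E_{Q_u}\Gamma_u}{\lambda p(u)}\ge-\frac{\mathcal M}{\lambda p(u)}.
$$
Integrating over $[0,1]$ gives $\mathbb E_{P_0}g\le e^{\mathcal M/q}\|g\|_{L^{q/(q-1)}(P_1)}$. By duality, $\|dP_0/dP_1\|_{L^q(P_1)}\le e^{\mathcal M/q}$. Equivalently, $\mathsf R_q(P_0\|P_1)\le\mathcal M/(q-1)$. Replacing $u$ by $1-u$ gives the other direction. ∎

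## F Proofs of Theorems 1 and 4

### F.1 Proof of Theorem 1

Apply Lemma 3 with $w(H)=\omega(H)+Ca^2H$. Note that $\omega(H)\le C\bar\varepsilon(1+H)$. The argument for (17) also applies to the second bound of Proposition 1. It gives
$$
P_u\big(|\Gamma_u|>C\bar\varepsilon(1+x)e^{x/8}\big)\le2e^{-x},
$$
and hence $\|\Gamma_u\|_{L^4}\le C\bar\varepsilon$.

If $q\bar\varepsilon\le c$ and $qa^2\le c$, then $\Psi(2q)\le1$. The second bound in (7) gives $\varepsilon_T(q)\le Cq\bar\varepsilon^2$.

Now let $q\bar\varepsilon>c$. Since $\log(1+x)\le x^{1/k}$ for $x\ge 0$, we have
$$
D\log(2+H)\le D\Lambda+\big(H/(\beta b)\big)^{1/k}.
$$
The condition $qa^2\le c$ makes the term $Cqa^2H$ at most $H/4$. Substituting $H=\beta by^k$ gives
$$
\Psi(q)\le Cq\bar\varepsilon\Lambda+\sup_{y\ge0}\beta y\big(Cqs-by^{k-1}/4\big)\le Cq\bar\varepsilon\Lambda+Cq\beta s\Big(\frac{4Cqs}b\Big)^{1/(k-1)}.
$$
For $k=1$, the supremum is zero when $4Cqs\le b$. The first bound in (7) completes the proof, because in this case $\log3\le Cq\bar\varepsilon$ and $\bar\varepsilon\le C\min\{q\bar\varepsilon^2,\bar\varepsilon\}$. ∎

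### F.2 Proof of Theorem 4

Let $b=\mu\Delta$ and $\tilde\varepsilon=s\sqrt{\beta D_0/b}$, so that $s/b\le\tilde\varepsilon$. The range of $q$ forces $s\le b/88$. Proposition 2 then allows $w(H)=C(\tilde\varepsilon\sqrt H+sH/b)$.

By (17), $\|\Gamma_u\|_{L^4}\le C\tilde\varepsilon$. For $q\le cb/s$, we have $\Psi(q)\le\Psi(2q)\le Cq^2\tilde\varepsilon^2$. Use the second bound in (7) if $q\tilde\varepsilon\le1$, and the first otherwise. Both give $\varepsilon_T(q)\le Cq\tilde\varepsilon^2$, which is the claim. ∎

## G Proof of Theorem 2

**The instance.** Write $\theta=(x,x')\in\mathbb R\times\mathbb R^{d-1}$, and let $N(\theta)=\max\{|x|,\|x'\|\}$. Define
$$
f_*(\theta)=20b\,(N(\theta)-\Delta/8)_+^k,\qquad f(\theta)=\min_y\Big\{f_*(y)+\frac{\|y-\theta\|^2}{2\epsilon}\Big\}.
$$
The Moreau envelope $f$ is convex, nonnegative and $1/\epsilon$-smooth, with $f(0)=0$.

For small $\epsilon$, we have $f(\theta)\ge2b\|\theta\|^k$ whenever $\|\theta\|\ge\Delta/2$. Indeed, if $\|y-\theta\|\le\|\theta\|/10$, then $N(y)-\Delta/8\ge0.35\|\theta\|$. Otherwise, the quadratic term is large enough.

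Take $r=0$ and $\ell(\theta;z)=f(\theta)-Gzx$. Let $\mathcal S$ consist of zeros, and let $\mathcal S'$ replace one of them by a one. The two objectives are $f$ and $f-sx$. Both satisfy (2), because $s\le b\Delta^{k-1}$.

**Reduction to Gibbs measures.** As $\eta\to0$ with $\eta T\to t$, the iterates converge weakly to the corresponding Langevin diffusions at time $t$. As $t\to\infty$, these converge to their Gibbs measures. As $\epsilon\to0$, those converge to $\pi\propto e^{-\beta f_*}$ and $\pi'\propto e^{\beta sx}\pi$, by dominated convergence.

Rényi divergence is jointly lower semicontinuous under weak convergence [20]. It therefore suffices to bound $\mathsf R_q(\pi\|\pi')$ from below and then fix $\epsilon$ small. Let $\Xi(\lambda)=\log\mathbb E_\pi e^{\lambda x}$, which is even and nonnegative. With $\lambda=(q-1)\beta s$,
$$
\mathsf R_q(\pi\|\pi')=\Xi(\beta s)+\frac{\Xi(\lambda)}{q-1}\ge\frac{\Xi(\lambda)}{q-1}. \tag{18}
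$$

**The bulk.** Put $U(\rho)=20\beta b(\rho-\Delta/8)_+^k$. Under $\pi$, we can write $\theta=RW$. Here $W$ is uniform on the cylinder $\{N\le1\}$, and $R$ is independent of $W$ with density proportional to $\rho^dU'(\rho)e^{-U(\rho)}$. The first coordinate of $W$ is uniform on $[-1,1]$, and $R\ge\max\{N(\theta),\Delta/8\}$.

Integration by parts gives $d=\mathbb E[NU'(N)]\le40\beta b\,\mathbb EN^k$. Borell's lemma states that $(\mathbb EN^2)^{1/2}\le C\,\mathbb EN$ for any norm of a log-concave vector. Hence $\mathbb E|x|=\mathbb ER/2\ge cD$. By symmetry and Jensen's inequality,
$$
\Xi(\lambda)\ge\log\cosh(c\lambda D)\ge c\min\{\lambda^2D^2,\lambda D\}. \tag{19}
$$

**The tail.** Let $k>1$ and $y=(\lambda/(80\beta b))^{1/(k-1)}$. The weight $\rho^d$ is increasing, so $\mathbb P(R\ge y)\ge e^{-U(y)}$. Thus
$$
\Xi(\lambda)\ge\lambda y/2-20\beta by^k-\log4=\lambda y/4-\log4 .
$$
If $y\ge D$, then $\lambda y=80\beta by^k\ge80$, so $\Xi(\lambda)\ge\lambda y/8$. If $y<D$, then $\lambda D\ge\lambda y$ and $\lambda^2D^2\ge80\beta bD^k\lambda y\ge\lambda y$. In that case, (19) gives $\Xi(\lambda)\ge c\lambda y$.

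Combining these bounds with (18), (19) and $\lambda\ge q\beta s/2$ proves the theorem. ∎

## H Proof of Theorem 3

### H.1 Bounded Loss below the Critical Order

Fix $0<\gamma<\beta b$. By Lemma 2, there is $R>0$ such that $\mathbb Ee^{\gamma\|\theta_t\|}\le e^{\gamma R}$ for both datasets and all $t$. Given $A$ with $P_0(A)=e^{-H}>0$, put
$$
\bar H=H+\gamma R,\qquad\tau=\Big\lceil\frac{\beta\bar H}{\eta\gamma^2}\Big\rceil,\qquad\text{so that}\quad\sqrt{\frac\beta{4\eta\tau}}\le\frac\gamma{2\sqrt{\bar H}}.
$$

Suppose first that $\tau\le T$. Some $x$ satisfies $K_0^\tau(x,A)\ge e^{\gamma\|x\|-\bar H}$. Otherwise, averaging over $\theta_{T-\tau}$ would give $P_0(A)<e^{-H}$.

Apply (4) with $\nu$ equal to $K_0^\tau(x,\cdot)$ conditioned on $A$. For every $y$ with $\|y\|\le2R$,
$$
\begin{aligned}
\sqrt{-\log K_1^\tau(y,A)}&\le\sqrt{\bar H-\gamma\|x\|}+\frac{\gamma(\|x\|+2R)}{2\sqrt{\bar H}}+\frac s2\sqrt{\beta\eta\tau}\\
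&\le\Big(1+\frac{\beta s}{2\gamma}\Big)\sqrt{\bar H}+\sqrt{\gamma R}+\frac s2\sqrt{\beta\eta}.
\end{aligned}
$$
The terms in $\|x\|$ cancel because $\sqrt{\bar H-z}\le\sqrt{\bar H}-z/(2\sqrt{\bar H})$. By the Jensen and Markov inequalities, $\|\theta'_{T-\tau}\|\le2R$ with probability at least $1/2$.

If $\tau>T$, apply (4) over all $T$ steps with $x=y=0$. This bounds $\sqrt{-\log P_1(A)}$ by the same final expression.

Since $\gamma$ can be arbitrarily close to $\beta b$, we conclude the following. For each $\varrho>(1+s/(2b))^2$, there is a finite $K$, independent of $T$ and $A$, such that
$$
P_1(A)\ge e^{-K}P_0(A)^\varrho .
$$
Take $A=\{dP_0/dP_1>z\}$. Then $P_1(A)\le P_0(A)/z$, so $P_0(A)\le(e^K/z)^{1/(\varrho-1)}$. Hence $\mathbb E_{P_0}(dP_0/dP_1)^{q-1}$ is bounded uniformly in $T$ whenever $q-1<1/(\varrho-1)$. Finally,
$$
\frac1{(1+s/(2b))^2-1}=\frac{b/s}{1+s/(4b)}>\frac bs-\frac14 .
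$$
Exchanging the datasets completes part 1.

### H.2 Linear Growth above the Critical Order

Take $r=0$ and $\ell(\theta;z)=(b+Gz)\operatorname{Hub}_\Delta(\|\theta\|)$ for $z\in\{0,1\}$. Both assumptions hold, with $L=(b+G)/\Delta$. Let $\mathcal S$ consist of zeros, and let $\mathcal S'$ replace one of them by a one. Put $A=\{\theta:\langle e_1,\theta\rangle\ge\eta bT\}$.

Under $\mathcal S$ the gradient has norm at most $b$. Thus $\langle e_1,\theta_T\rangle\ge-\eta bT+\sigma\sum_{t<T}\langle e_1,\xi_t\rangle$, and the Gaussian tail gives
$$
-\log P_0(A)\le\eta\beta b^2T+o(T).
$$
The objective of $\mathcal S'$ satisfies Assumption 2 with $b+s$ in place of $b$. Lemma 2, applied to $\mathcal S'$ alone, gives
$$
-\log P_1(A)\ge\eta\beta b(b+s)T-o(T).
$$
By data processing, $\mathsf R_q(P_0\|P_1)\ge\frac q{q-1}\log P_0(A)-\log P_1(A)$. Dividing by $T$ and letting $T\to\infty$ proves part 2. ∎
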